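# LOCALLY MINIMAX ESTIMATION IN CENSORED REGRESSION WITH AN ARBITRARY ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors in the sample size, how accurately the slope of a censored regression model can be estimated when the unknown continuous error distribution obeys no smoothness or shape condition. One estimator, with a finite-sample confidence set, attains the two-point lower bound of the least informative error law near the true one, under arbitrary covariate-dependent censoring. It is built from stochastic integrals whose integrands are chosen by mirror descent. For nondegenerate continuous designs we evaluate the bound at every error law, through an explicit functional that replaces Fisher information. For log-concave and many other densities, the estimator attains the two-point bound of the true law itself.

*Key Words and Phrases:* Censored regression, local minimax risk, Hellinger distance, nonregular models, stochastic integrals, mirror descent.

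## 1. INTRODUCTION

Suppose that responses are generated by
$$y_i=\mu(x_i)+e_i\qquad(i=1,\dots,2n),\tag{1.1}$$
with i.i.d. errors having an unknown continuous distribution function $F$. The main case is $\mu(x)=\beta^\top x$ with $\beta\in\mathbb R^d$, the intercept being absorbed in $F$. One sees only $x_i$, $z_i=y_i\wedge t_i$ and $\delta_i=I\{y_i\le t_i\}$. The pairs $(x_i,t_i)$ are i.i.d. with an unknown law $Q$ and are independent of the errors. Thus $t_i$ may depend on $x_i$, and it may equal $+\infty$.

Lai and Ying [17] developed empirical process tools for rank estimators of $\beta$ and for the estimator of Buckley and James [5]. Asymptotic normality was established in [18, 22, 23, 25], and efficient likelihood methods are given in [11, 26]. This theory concerns smooth error densities and the rate $n^{-1/2}$, which need not be the best rate. For instance, condition (5.4) of [17] gives the errors a positive density at a finite upper endpoint, and we shall see that a rate close to $n^{-1}$ is then available. We ask how accurately $\beta$ can be estimated at an arbitrary $(F,Q)$, and whether one procedure achieves this accuracy without knowing $F$ or $Q$.

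Only partial answers are known even without censoring. Adaptation under finite Fisher information is classical [3]. For symmetric laws, Gupta, Lee and Price [14] attain the Fisher information of a smoothed law, and Kao, Xu and Zhang [16] exploit the endpoints of the support. Compton and Valiant [10] nearly attain Le Cam's two-point bound for the centre of a mixture of symmetric log-concave densities, and show that this is impossible over all symmetric unimodal densities. Wang and Gao [24] attain that bound under a monotone hazard condition, and Compton and Schramm [9] study adaptive algorithms for uncensored linear regression. We know of no earlier optimality theorem covering all continuous error laws.

To describe ours, let $P_{\mu,F}$ be the law of $(x,z,\delta)$, and let $h^2(P,P^*)=\frac12\int(\sqrt{dP}-\sqrt{dP^*})^2$. Put $S=1-F$ and
$$\Pi(s)=Q\{t-\mu(x)\ge s\},\qquad R=\Pi S,\qquad H(I)=\int_I\Pi\,dF.$$
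So $R(s)$ is the probability that the residual $z-\mu(x)$ is at least $s$, and $H(I)$ is the probability that it is uncensored and lies in $I$. Write $\Delta(A,A^*)=|\sqrt A-\sqrt{A^*}|$. For a second error law $\tilde F$ define
$$\rho(F,\tilde F)=\sup_I\Delta(H(I),\tilde H(I))\ \vee\ \sup_s\Delta(R(s),\tilde R(s)),\tag{1.2}$$
where $I$ runs over intervals. The inequality $\rho\le n^{-1/2}$ says that all these probabilities agree to within sampling error.

Let $\mathcal B_r(\mu,F)$ be the set of regression functions $\nu$ for which there are absolutely continuous laws $\tilde F,G$ with
$$\rho(F,\tilde F)\le r,\qquad h(P_{\mu,\tilde F},P_{\nu,G})\le r.\tag{1.3}$$
In the linear case put $\omega(r)=\sup\{|b-\beta|:b\in\mathcal B_r\}$. With $1/(8r^2)$ observations, no method can reliably separate the two models in (1.3).

Our main result, Theorem 2 in Section 3, is the converse. It gives a confidence set $\mathcal C$ such that, with probability $1-O(1/n)$,
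$$\beta\in\mathcal C\subset\mathcal B_{r_n},\qquad r_n^2=C\,\frac{(d+\log n)\log B}{n}.\tag{1.4}$$
Here $C$ is absolute, and $B$ is a crude bound on range and numerical precision, typically a power of $n$. No density, Fisher information, shape condition or smoothness of the censoring law is required. Nonlinear and sparse regression are covered as well.

In Section 4 we evaluate $\omega$ for nondegenerate continuous designs. Up to logarithmic changes in $r$,
$$\omega(r)^{-2}=\sup\sum_j|K_j|^{-2},\tag{1.5}$$
where the supremum is over disjoint intervals $K_j$ on each of which the hazard of $F$ is detectably nonconstant at noise level $r$. In Section 5 we show that $\tilde F$ in (1.3) can be replaced by $F$ for log-concave and many other densities, whatever $Q$ is. We also show that no estimator allows this replacement for all $F$.

The difficulty is that the least favourable pair $(\tilde F,G)$ is infinite-dimensional and depends on the unknown $Q$. Estimating it would cost a nonparametric rate. In Section 2 we instead let two hazards move towards each other, one observation at a time, inside convex confidence bands. The regret of this recursion is absorbed by the drift of the test statistic, and only the logarithm of the dimension of the bands remains.

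Several ingredients are borrowed. Estimation through pairwise tests is due to Le Cam [19] and Birgé [4], and our bounded integrand resembles that of Baraud, Birgé and Sart [2]. Hellinger moduli and local moduli come from [13] and [6]. Least informative laws in a neighbourhood go back to Huber [15], and to Donoho [12] for confidence neighbourhoods. Bands over all intervals appear in [20]. The mirror descent calculation is standard [8], and online optimization has been applied to testing in other ways in [1, 7].

We do not obtain sharp constants or sharp powers of the logarithms, and the procedure involves an exhaustive search. Unless otherwise stated, $C$ denotes an absolute constant that may change from line to line.

## 2. STOCHASTIC INTEGRALS WITH RECURSIVELY CHOSEN INTEGRANDS

We first relate hazards to the distances $h$ and $\rho$, and then construct the procedure in a discretized model. The triangle inequality in $L^2$ gives
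$$\Delta^2\Big(\int A\,dm,\int A^*dm\Big)\le\int\Delta^2(A,A^*)\,dm.\tag{2.1}$$
Suppose that two measures satisfy $\Delta(m(I),m^*(I))\le r$ for all subintervals $I$ of an interval $K$. If $\chi\ge0$ vanishes off $K$ and its upper level sets are intervals, then (2.1), applied to the level sets, gives
$$\Delta\Big(\int\chi\,dm,\int\chi\,dm^*\Big)\le r(\sup\chi)^{1/2}.\tag{2.2}$$

Let $h_c$ denote the Hellinger distance between two laws on the line after censoring at $c\le\infty$. It is nondecreasing in $c$. Observing $t$ would not change any likelihood ratio, so $h^2(P_{\mu,F},P_{\nu,G})$ is the $Q$-average of $h_t^2$ between the two conditional laws of $y$.

Let $F_a$ and $S_a$ be the distribution and survival functions with hazard $a$. Since $(S_aS_g)^{1/2}$ has derivative $-\frac12(a+g)(S_aS_g)^{1/2}$,
$$h_c^2(F_a,F_g)=\tfrac12\int_{-\infty}^c(S_aS_g)^{1/2}\Delta^2(a,g)\,ds.\tag{2.3}$$
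By (2.1), we also have $\Delta^2(S_a(s),S_g(s))\le2h_c^2(F_a,F_g)$ for $s\le c$. For $0<r<1$ put
$$\Gamma_r=\{s:R(s)\ge r^2\}=(-\infty,\tau_r].$$

**LEMMA 1.** *Let $a,g$ be bounded hazards vanishing near $-\infty$, and put*
$$\ell(y)=\int_{-\infty}^y\Delta^2\big(a(s-\mu(x)),\,g(s-\nu(x))\big)\,ds.$$
*If $r>0$ and $\rho(F,F_a)\le r$, then*
$$h^2(P_{\mu,F_a},P_{\nu,F_g})\le48\,E_{\mu,F}[\ell(z)\wedge1]+48r^2.$$

**Proof.** We may assume $r<1$. Fix $(x,t)$, and let $S_1,S_2$ be the conditional survival functions of $y$ under $(\mu,F_a)$ and $(\nu,F_g)$. Put $\sigma=t\wedge\inf\{y:\ell(y)\ge1\}$ and $m=\int_{-\infty}^\sigma S_1\,d\ell$. Up to time $t$,
$$(S_1S_2)^{1/2}\le S_1+(2S_1)^{1/2}h_t\le2S_1+h_t^2/2.$$
If $\sigma<t$, then $S_1(\sigma)\le m$. In that case the part of (2.3) beyond $\sigma$ is at most $(S_1S_2)^{1/2}(\sigma)$, because $\Delta^2(a,g)\le a+g$. Hence $h_t^2\le(m+h_t^2/4)+(2m+h_t^2/2)$, that is, $h_t^2\le12m$.

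On $\Gamma_r$ we have $S_a\le4S$, and off $\Gamma_r$ we have $\Pi S_a\le4r^2$. Splitting the integral $m$ at $\mu(x)+\tau_r$ therefore gives $Em\le4E_{\mu,F}[\ell(z)\wedge1]+4r^2$. ∎

**LEMMA 2.** *Let $F,\tilde F$ be continuous with cumulative hazards $\Lambda,\tilde\Lambda$, and let $0<r\le1/2$. Suppose that $R^*$ is nonincreasing, that $\Delta(R^*,R)\le r/2$ on $\Gamma_r$, and that*
$$\Delta\Big(\int_IR^*d\Lambda,\int_IR^*d\tilde\Lambda\Big)\le r\quad\text{for all intervals }I\subset\Gamma_r.$$
*Then $\rho(F,\tilde F)\le Cr\log^{1/2}(1/r)$.*

**Proof.** On $\Gamma_r$ we have $R/4\le R^*\le9R/4$. Fix $s\in\Gamma_r$ and let $I_v=\{u\le s:R^*(u)<1/v\}$. Then
$$\int_{I_v}R^*d\Lambda\le\tfrac94H(I_v)\le\tfrac94\sup_{I_v}R\le9/v.$$
Writing $1/R^*$ as the integral of the indicators of the $I_v$, we obtain
$$|\tilde\Lambda(s)-\Lambda(s)|\le\int_0^{1/R^*(s)}(6rv^{-1/2}+r^2)\,dv\le28rR(s)^{-1/2}\le28.$$
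It follows that $\Delta(\tilde R,R)\le Cr$ on $\Gamma_r$. Off $\Gamma_r$ we have $\tilde R\le e^{28}R(\tau_r+)\le Cr^2$. In particular, both $H$ and $\tilde H$ give mass at most $Cr^2$ to $(\tau_r,\infty)$.

For $I\subset\Gamma_r$, use (2.1) to replace $R$ and $\tilde R$ by $R^*$ in $H(I)=\int_IR\,d\Lambda$ and $\tilde H(I)=\int_I\tilde R\,d\tilde\Lambda$. This gives
$$\Delta(H(I),\tilde H(I))\le r+Cr\{\Lambda(\tau_r)^{1/2}+\tilde\Lambda(\tau_r)^{1/2}\}.$$
Finally, $\Lambda(\tau_r)\le2\log(1/r)$. ∎

We now define the procedure. Fix integers $B\ge n\ge2$ and a finite class $\mathcal M$ of regression functions. Divide $(-2B,2B]$ into $4B^4$ cells of length $B^{-3}$. Let $\mathcal H$ be the set of hazards $a$ that equal $0$ to the left of this range and $1$ to its right, are constant on each cell with value in $[B^{-3},2B]$, and satisfy $\int_{-2B}^{2B}a\le4\log n$. For $a,g\in\mathcal H$,
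$$D(a,g):=\int_{-2B}^{2B}\{a\log(a/g)-a+g\}\,ds\le D_0:=32\log n\log B.$$

The observations $n+1,\dots,2n$ serve as a pilot sample. For $\nu\in\mathcal M$, let $N_\nu(I)$ count its uncensored residuals $z_i-\nu(x_i)$ in $I$, and let $Y_\nu(s)$ count its residuals that are at least $s$. Put $L=10\log B$. Let $\mathcal K(\nu)$ be the set of $a\in\mathcal H$ with
$$\Delta^2\Big(N_\nu(I),\int_IY_\nu\,a\,ds\Big)\le L\tag{2.4}$$
for every interval $I$ that is a union of cells. This is a compact convex polytope. Discard $\nu$ if $\mathcal K(\nu)$ is empty.

To compare two remaining functions $\nu,\nu^*$, start from the lexicographically first points $a_1\in\mathcal K(\nu)$ and $g_1\in\mathcal K(\nu^*)$. For $i=1,\dots,n$ define, with $0/0=0$,
$$\bar a_i(y)=a_i(y-\nu(x_i)),\qquad\bar g_i(y)=g_i(y-\nu^*(x_i)),\qquad q_i=\frac{\bar a_i-\bar g_i}{\bar a_i+\bar g_i},$$
$$\gamma_i(y)=\{q_i(y)-q_i^2(y)/8\}\,I\{y\le z_i\},$$
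$$a_{i+1}=\operatorname*{argmin}_{a\in\mathcal K(\nu)}\Big\{\int\gamma_i(y)\,a(y-\nu(x_i))\,dy+8D(a,a_i)\Big\}.\tag{2.5}$$
Define $g_{i+1}$ in the same way, with $\nu^*,g_i,-q_i$ in place of $\nu,a_i,q_i$. Put
$$W(\nu,\nu^*)=\sum_{i=1}^n\Big\{\delta_iq_i(z_i)-\tfrac12\int_{-\infty}^{z_i}q_i(\bar a_i+\bar g_i)\,dy\Big\}.\tag{2.6}$$
By symmetry, $W(\nu^*,\nu)=-W(\nu,\nu^*)$. We *accept* $\nu$ if $W(\nu,\nu^*)\ge-T$ for every remaining $\nu^*$, where
$$T=8D_0+8\log(n|\mathcal M|).$$

**LEMMA 3.** *For every $\lambda\in\mathcal K(\nu)$, with $\bar\lambda_i(y)=\lambda(y-\nu(x_i))$,*
$$\sum_{i=1}^n\int\gamma_i(\bar a_i-\bar\lambda_i)\,dy\le8D_0+\tfrac18\sum_{i=1}^n\int\gamma_i^2\,\bar a_i\,dy.$$

**Proof.** Put $p(s)=\gamma_i(s+\nu(x_i))/8$, so that $|p|\le1$. All members of $\mathcal H$ agree off $(-2B,2B]$, so we integrate over this range. The first-order condition in (2.5) gives
$$\int p\,(a_{i+1}-\lambda)\le\int(\lambda-a_{i+1})\log\frac{a_{i+1}}{a_i}=D(\lambda,a_i)-D(\lambda,a_{i+1})-D(a_{i+1},a_i).$$
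Pointwise maximization over the value of $a_{i+1}$ gives
$$\int p\,(a_i-a_{i+1})-D(a_{i+1},a_i)\le\int a_i(e^{-p}-1+p)\le\int a_ip^2.$$
Add these inequalities and sum over $i$. ∎

**THEOREM 1.** *Suppose that $\mu\in\mathcal M$ and that $F$ has hazard $\lambda\in\mathcal H$. With probability at least $1-C/n$, the function $\mu$ is accepted, and for every accepted $\nu$ there are $a,g\in\mathcal H$ such that*
$$\rho^2(F,F_a)\le CD_0/n,\qquad h^2(P_{\mu,F_a},P_{\nu,F_g})\le CT/n.\tag{2.7}$$

**Proof.** Put $\bar\lambda_i(y)=\lambda(y-\mu(x_i))$. For a bounded function $\varphi$,
$$E\Big[\exp\Big\{\delta_i\varphi(z_i)-\int_{-\infty}^{z_i}(e^\varphi-1)\bar\lambda_i\,dy\Big\}\ \Big|\ x_i,t_i\Big]\le1,\tag{2.8}$$
since the exponential is the likelihood ratio for the hazard $e^\varphi\bar\lambda_i$.

*The pilot sample.* Fix $I$, and put $N=N_\mu(I)$ and $A=\int_IY_\mu\lambda$. By (2.8), $E\exp\{\theta N-(e^\theta-1)A\}\le1$. Given an integer $k$, let $\sqrt u=\sqrt k\pm\sqrt L$ whenever this is positive, and take $e^\theta=(k/u)^{1/2}$. Then $\theta k-(e^\theta-1)u\ge\Delta^2(k,u)=L$, the case $k=0$ being a limit. Markov's inequality gives
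$$P\{N=k,\ \Delta^2(N,A)>L\}\le2e^{-L}.$$
Summing over $k\le n$ and at most $16B^8$ intervals, we find that $\lambda\in\mathcal K(\mu)$ with probability at least $1-C/n$.

Let $R^*=Y_\mu/n$. It is distributed as a uniform empirical distribution function evaluated at $R$. Use the binomial bound $P\{\Delta^2(\hat p,p)>L/n\}\le2e^{-L}$ at $p=j/n$, and monotonicity in between. This gives $\sup\Delta(R^*,R)\le2(L/n)^{1/2}$ with probability at least $1-C/n$. We condition on a pilot sample having both properties.

Let $a\in\mathcal K(\mu)$. Then $\Delta^2(\int_IR^*a,\int_IR^*\lambda)\le4L/n$ when the interval $I$ is a union of cells. The same bound holds when $I$ lies within one cell, where $a$ and $\lambda$ are constant. By (2.1), the bound $12L/n$ holds for every interval. Lemma 2 with $r=4(L/n)^{1/2}$ now gives
$$\rho^2(F,F_a)\le CD_0/n\quad\text{for all }a\in\mathcal K(\mu).\tag{2.9}$$
If $r>1/2$, (2.9) is trivial.

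*The comparisons.* Consider the recursion for the pair $(\mu,\nu)$. Put
$$v_i=\int_{-\infty}^{z_i}q_i^2(\bar a_i+\bar g_i)\,dy,$$
and let $\bar v_i$ be the conditional mean of $v_i\wedge1$ given the pilot sample and observations $1,\dots,i-1$. The function $q_i$ depends only on these data and on $x_i$. We may therefore apply (2.8) successively with $\varphi=-q_i/8$, for which $e^\varphi-1\le-(q_i-q_i^2/8)/8$. Also $\exp\sum(\bar v_i/2-v_i\wedge1)$ is a supermartingale, because $e^{-v}\le1-v/2$ on $[0,1]$. With probability at least $1-2/n$, it follows that for all $\nu$,
$$\sum\delta_iq_i(z_i)\ge\sum\int\gamma_i\bar\lambda_i\,dy-8\log(n|\mathcal M|),\tag{2.10}$$
$$\sum\bar v_i\le2\sum v_i+2\log(n|\mathcal M|).\tag{2.11}$$

Note that $\gamma_i^2\le\frac{81}{64}q_i^2$ and $q_i\bar a_i-\frac12q_i(\bar a_i+\bar g_i)=\frac12q_i^2(\bar a_i+\bar g_i)$. Combining (2.10) with Lemma 3 gives
$$W(\mu,\nu)\ge\Big(\frac12-\frac18-\frac{81}{512}\Big)\sum v_i-T\ge\frac15\sum v_i-T.\tag{2.12}$$
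Hence $\mu$ is accepted.

If $\nu$ is accepted, then $W(\mu,\nu)\le T$, so $\sum v_i\le10T$. By (2.11), $\bar v_i\le21T/n$ for some $i$. Take $a=a_i$ and $g=g_i$. Since $\Delta^2(\bar a_i,\bar g_i)\le q_i^2(\bar a_i+\bar g_i)$, Lemma 1 and (2.9) give (2.7). ∎

## 3. LOCALLY MINIMAX CONFIDENCE SETS AND ESTIMATORS

We now remove the discretization. The only requirement on the continuous law $F$ is that $B$ be large enough for
$$F(-B)+1-F(B)\le n^{-2},\qquad\sup_s\{F(s+B^{-1})-F(s)\}\le n^{-2}.\tag{3.1}$$
Such a $B$ always exists. A power of $n$ suffices if the distribution function is Hölder continuous and has a moment of some positive order. The single choice $B=\lceil n^{\log n}\rceil$ eventually serves every such law.

Let $\xi_i$ be independent uniform variables on $(0,B^{-1})$. Replace $z_i$ by $z_i-\delta_i\xi_i$ and run the procedure of Section 2. Let $\mathcal C$ be the set of functions within supremum distance $B^{-7}$ of an accepted function.

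**THEOREM 2.** *Let $Q$ be arbitrary, let $F$ satisfy (3.1), and let $\mu$ be within supremum distance $B^{-7}$ of $\mathcal M$. With probability at least $1-C/n$,*
$$\mu\in\mathcal C\subset\mathcal B_{r_n}(\mu,F),\qquad r_n^2=C\,\frac{\log|\mathcal M|+\log n\log B}{n}.$$

**Proof.** Call two laws *close* if their total variation distance is at most $Cn^{-2}$. Let $F_1$ be the law of $e-\xi$. A perturbed observation differs from the censored version of $y-\xi$ only if $t<y\le t+B^{-1}$. Its law is therefore close to $P_{\mu,F_1}$.

The density $f_1(s)=B\{F(s+B^{-1})-F(s)\}$ is at most $Bn^{-2}$ and has variation at most $2B$. On $(-2B,2B]$, let $f_2$ be $1-n^{-2}$ times the cell average of $f_1$. Complete $f_2$ to a probability density by a right tail of hazard $1$. The resulting law $F_2$ is close to $F_1$.

On $(-2B,2B]$ the survival function $S_2$ is at least $n^{-2}$. There the hazard $\lambda_2$ is at most $B$, has integral at most $2\log n$, and varies within each cell by a factor at most $\exp(B^{-2})$. Define $\lambda$ on each cell as $B^{-3}+\inf\lambda_2$. Then $\lambda\in\mathcal H$. Coupling through a common Poisson process bounds the total variation distance between $F_\lambda$ and $F_2$ by $\int S_2|\lambda-\lambda_2|\le5B^{-2}$. Thus $F_\lambda$ is close to $F_1$, and $\sup|F-F_\lambda|\le Cn^{-2}$.

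For $a\in\mathcal H$, the density of $F_a$ is at most $2B$ and has variation at most $CB^5$. Hence
$$P_{\nu,F_a}\text{ is close to }P_{\nu_0,F_a}\quad\text{if }\sup|\nu-\nu_0|\le B^{-7}.\tag{3.2}$$
Choose $\mu_0\in\mathcal M$ within $B^{-7}$ of $\mu$. The perturbed sample is within $C/n$ in total variation of a sample from $P_{\mu_0,F_\lambda}$. So the conclusion of Theorem 1 for $(\mu_0,F_\lambda)$ holds with probability at least $1-C/n$. In particular, $\mu\in\mathcal C$.

Let $\nu$ be within $B^{-7}$ of an accepted $\nu_0$, and take the hazards $a,g$ supplied for $\nu_0$. By (3.2), replacing $\mu_0,\nu_0$ by $\mu,\nu$ increases the Hellinger distance in (2.7) by at most $C/n$.

Replacing $(\mu_0,F_\lambda)$ by $(\mu,F)$ also increases $\rho$ by at most $C/n$. For the first term of (1.2), this follows from
$$H(I)=E\,F\big(I\cap(-\infty,t-\mu(x)]\big)$$
and the density bound. For the second term, use $\Pi(s)\le Q\{t-\mu_0(x)\ge s-B^{-7}\}$, and note that $S_a$ and $S_\lambda$ change by at most $2B^{-6}$ between $s-B^{-7}$ and $s$. Thus (1.3) holds with $\tilde F=F_a$, $G=F_g$ and $r=r_n$. ∎

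The corresponding lower bound is Le Cam's two-point argument. It holds even when $Q$ is known.

**THEOREM 3.** *Let $\nu,\tilde F,G$ satisfy (1.3), and suppose that $m\le1/(8r^2)$ observations are available.*

*(i) For every seminorm and every estimator, the error is at least $\|\nu-\mu\|/2$ with probability at least $1/4$ under one of the models $(\mu,\tilde F)$ and $(\nu,G)$.*

*(ii) A confidence set with coverage at least $0.9$ under both models contains both $\mu$ and $\nu$ with probability at least $0.3$ under $(\mu,\tilde F)$.*

**Proof.** The laws of the two samples are at total variation distance at most $(2mr^2)^{1/2}\le1/2$. For (i), the two events on which the error is smaller than stated are disjoint, so their respective probabilities sum to at most $3/2$. For (ii), under $(\mu,\tilde F)$ the set contains $\mu$ with probability at least $0.9$ and $\nu$ with probability at least $0.4$. ∎

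In the linear model with $|x|\le B$ and $|\beta|\le B$, take $\mathcal M$ from a $B^{-8}$-net of the ball of slopes. Then $|\mathcal M|\le(3B^9)^d$, which proves (1.4). Any accepted slope $\hat\beta$ satisfies
$$P\{|\hat\beta-\beta|\le\omega(r_n)\}\ge1-C/n.\tag{3.3}$$
For fixed $d$ and polynomial $B$, the bound $\omega(r_n)$ is at most twice the local minimax error, in the sense of Theorem 3(i), for a sample of order $n/\log^2n$. The same holds for all seminorms at once. For $k$-sparse slopes, $d\log B$ is replaced by $k\log(dB)$.

The upper bound is uniform over the neighbourhood. Indeed, $\rho(F,F^*)\le r_n$ implies $\mathcal B_{r_n}(\mu,F^*)\subset\mathcal B_{2r_n}(\mu,F)$, and Theorem 2 applies at each such $F^*$ satisfying (3.1). Moreover, the laws $\tilde F,G$ produced in its proof satisfy (3.1) with $B^4$ in place of $B$. The comparison with Theorem 3 therefore needs only laws of comparable precision.

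The logarithms need not be paid where another estimator already does better. Project that estimator onto the closed convex hull of the slopes in $\mathcal C$. On the event of Theorem 2, projection does not increase its Euclidean error, and it brings the error down to at most $\omega(r_n)$.

## 4. APPLICATIONS TO RATES OF CONVERGENCE OF SLOPE ESTIMATORS

We now evaluate $\omega(r)$ for every continuous $F$. Call an open interval $K$ *$r$-flat* if there is a constant $c_K\ge0$ with
$$\Delta\Big(H(I),\,c_K\int_IR\,ds\Big)\le r\quad\text{for all bounded intervals }I\subset K\cap\Gamma_r.\tag{4.1}$$
In words, a constant hazard explains all the failure probabilities in $K$ to within $r$. Define
$$J(r)=\sup\sum_j|K_j|^{-2},\tag{4.2}$$
the supremum being over families of disjoint open intervals that are not $r$-flat.

We assume that the covariates in the risk sets are nondegenerate. Precisely, there are $A,\kappa>0$ such that $|x|\le A$ and
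$$Q\{\theta^\top x\in E,\ t-\beta^\top x\ge s\}\ge\kappa|E|\,\Pi(s)\tag{4.3}$$
for all unit vectors $\theta$, Borel sets $E\subset[-1,1]$, and $s$ with $R(s)>0$. For example, let $x$ be bounded, with a density bounded below on the ball of radius $2$. Then (4.3) holds if $t-\beta^\top x$ is independent of $x$. It also holds if, given $x$, this variable reaches the upper endpoint of $F$ with probability bounded below.

**THEOREM 4.** *Under (4.3) there are $C_0,r_0>0$, depending only on $A$ and $\kappa$, with the following property. For every continuous $F$, every $0<r\le r_0$ and $l=C_0\log(1/r)$,*
$$J(r/l)^{-1/2}\le\omega(r)\le J(rl)^{-1/2}.$$

**Proof.** Here $C$ may depend on $A$ and $\kappa$. We choose $C_0$ large and then $r_0$ small. For a left half-line $\Gamma$, write $\|\psi\|^2=\int_\Gamma R\psi^2ds$. Since $R\,I_\Gamma$ is nonincreasing,
$$\|\psi(\cdot-v)\|\le\|\psi\|\qquad(v\ge0).\tag{4.4}$$
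If $\psi$ is absolutely continuous and the bounded interval $K$ has left endpoint $s_0\in\Gamma$, the same monotonicity and the Cauchy–Schwarz inequality give
$$\int_{K\cap\Gamma}R\{\psi-\psi(s_0)\}^2\le|K|^2\int_{K\cap\Gamma}R\,\psi'^2.\tag{4.5}$$

*Upper bound.* Take $\Gamma=\Gamma_{rl}$. Let $b\in\mathcal B_r$ with $\eta=|b-\beta|>0$. Let $\phi^2$ and $\chi^2$ be the hazards of $\tilde F$ and $G$ in (1.3), and let $S_G=1-G$. Put
$$\Phi(u)=\tfrac12\int_\Gamma\Pi(s)\{\tilde S(s)S_G(s-u)\}^{1/2}\{\phi(s)-\chi(s-u)\}^2ds.$$
By (2.3) and (4.3), $\kappa\eta^{-1}\int_{-\eta}^\eta\Phi\le r^2$. Hence the set $U=\{u:\Phi(u)\le4r^2/\kappa\}$ covers $[-\eta,\eta]$ except for measure at most $\eta/4$.

Let $u\in U$ and $s\in\Gamma$. By (2.3) and the monotonicity of $\Pi$,
$$\Pi(s)\,\Delta^2(\tilde S(s),S_G(s-u))\le2\Phi(u)\le8r^2/\kappa.$$
Since $R(s)\ge r^2l^2$ and $\Delta(R,\tilde R)\le r$, both $\Pi(s)\tilde S(s)$ and $\Pi(s)S_G(s-u)$ are at least $R(s)/4$. Therefore $\|\phi-\chi(\cdot-u)\|\le Cr$.

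Every $v\in[0,\eta]$ is the difference of two points of $U$. So (4.4) gives $\|\phi-\phi(\cdot-v)\|\le Cr$ for all such $v$. The average $\psi(s)=\eta^{-1}\int_0^\eta\phi(s-v)\,dv$ then satisfies
$$\|\psi-\phi\|\le Cr,\qquad\|\psi'\|\le Cr/\eta.$$
Also $\int_\Gamma\phi^2\le2\log(1/r)$, because $\tilde S\ge r^2$ on $\Gamma$. By (2.1), every interval $I\subset\Gamma$ satisfies
$$\Delta\Big(H(I),\int_IR\psi^2\Big)\le r+r\Big(\int_\Gamma\phi^2\Big)^{1/2}+Cr\le rl/2.$$

If a bounded $K$ is not $rl$-flat, then (4.1) fails at level $rl$ for $c_K=\psi^2(s_0)$. By (4.5), this forces $|K|^{-2}\le4(rl)^{-2}\int_{K\cap\Gamma}R\psi'^2$. Summing over disjoint intervals gives $J(rl)\le C/(l\eta)^2\le\eta^{-2}$.

*Lower bound.* Put $\varepsilon=r/l$, $\Gamma=\Gamma_\varepsilon$ and $J=J(\varepsilon)$, and let "flat" mean $\varepsilon$-flat. We shall construct a smooth hazard near that of $F$.

Any interval with $H(K)\le\varepsilon^2$ is flat. Increasing unions of flat intervals are flat, by compactness in $c_K$. Put $s_0=-\infty$, and let $s_{j+1}$ be the largest point for which $(s_j,s_{j+1})$ is flat. Each step ending at a finite point uses $H$-mass at least $\varepsilon^2$, so $s_{N+1}=\infty$ for some $N$.

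Write $d_j=s_{j+1}-s_j$. Slight right extensions of the bounded intervals $(s_j,s_{j+1})$ are not flat, and alternate ones are disjoint. Hence $\sum d_j^{-2}\le2J$.

For $1\le j\le N$, let $w_j$ be the largest $w\le(d_{j-1}\wedge d_j)/4$ for which $(s_j-w,s_j+w)$ is flat. It is positive and finite. For those $j$ at which the cap is not reached, the intervals $(s_j-2w_j,s_j+2w_j)$ are disjoint and not flat. Therefore
$$\sum_jw_j^{-2}\le CJ.\tag{4.6}$$

Cover the line by the flat intervals $(s_j,s_{j+1})$ and $(s_j-w_j,s_j+w_j)$. On an interval $K$ of the second kind, put $\chi_K(s)=\cos^2\{\pi(s-s_j)/(2w_j)\}$. Define $\chi_K$ on intervals of the first kind so that $\sum\chi_K=1$. Each $\chi_K$ vanishes off $K$, has intervals as upper level sets, and satisfies $\int\chi_K\ge|K|/2$.

Call $K$ *good* if it is bounded, $K\subset\Gamma$, and $\sup_KR\le2\inf_KR$. At most $C\log(1/\varepsilon)$ members of the cover meet $\Gamma$ without being good. Put
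$$\hat c_K=\int\chi_K\,dH\Big/\int\chi_KR\,ds\quad\text{for good }K,\qquad\hat c_K=c_K\quad\text{otherwise}.$$
For good $K$, (2.2) gives $\Delta^2(\hat c_K,c_K)\int_KR\le4\varepsilon^2$. So for every $K$ in the cover,
$$\Delta\Big(H(I),\,\hat c_K\int_IR\Big)\le3\varepsilon\qquad(I\subset K\cap\Gamma).\tag{4.7}$$

Let $a=\sum\hat c_K\chi_K$ on $\Gamma$ and $a=1$ elsewhere. This hazard is bounded. It vanishes near $-\infty$, since (4.1) forces $c_K=0$ on the leftmost interval. For an interval $I\subset\Gamma$, (2.1) gives
$$\Delta^2\Big(H(I),\int_IRa\Big)\le\sum_K\Delta^2\Big(\int_I\chi_K\,dH,\ \hat c_K\int_I\chi_KR\Big).$$
Each term is at most $9\varepsilon^2$, by (2.2) and (4.7). The terms with good $K\subset I$ vanish, and at most four $K$ contain an endpoint of $I$. The sum is thus at most $C\varepsilon^2\log(1/\varepsilon)$. Lemma 2 with $R^*=R$ yields
$$\rho(F,F_a)\le C\varepsilon\log(1/\varepsilon)\le r/10.\tag{4.8}$$

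Put $\phi=\sqrt a$. On $\Gamma$ it is constant between the overlaps $Z=K\cap K^*$, which have lengths $w_j$. On $Z\cap\Gamma$ it has the form $(\hat c_K\sin^2\vartheta+\hat c_{K^*}\cos^2\vartheta)^{1/2}$ with $\vartheta$ linear. Differentiation gives
$$|\phi'|\le\frac{\pi}{2|Z|}\Delta(\hat c_K,\hat c_{K^*}).$$
By (4.7), $\Delta^2(\hat c_K,\hat c_{K^*})\int_{Z\cap\Gamma}R\le36\varepsilon^2$. With (4.6), we obtain $\|\phi'\|^2\le C\varepsilon^2J$.

Now let $\eta=|b-\beta|\le J^{-1/2}$ and $G=F_a(\cdot-A\eta)$. Under $(b,G)$, the conditional hazard of $y-\beta^\top x$ is $a(\cdot-u)$ for some $u=u(x)\in[0,2A\eta]$. For $s\in\Gamma$,
$$\{\phi(s)-\phi(s-u)\}^2\le2A\eta\int_0^{2A\eta}\phi'(s-v)^2dv.$$
The true residual leaves $\Gamma$ with probability at most $\varepsilon^2$. By (4.4), the expectation in Lemma 1 is therefore at most $4A^2\eta^2\|\phi'\|^2+\varepsilon^2\le C\varepsilon^2$. That lemma and (4.8) give
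$$h^2(P_{\beta,F_a},P_{b,G})\le C\varepsilon^2+0.48r^2\le r^2.$$
Hence $b\in\mathcal B_r$. ∎

Theorems 2–4 identify $J(n^{-1/2})^{-1/2}$ as the local minimax rate in fixed dimension, up to logarithmic changes in $n$. Two bounds make it easy to compute when $F$ has a hazard $\lambda$. If $\sqrt\lambda$ is locally absolutely continuous on $\Gamma_r$, then (4.5) gives
$$J(r)\le r^{-2}\int_{\Gamma_r}R\{(\sqrt\lambda)'\}^2ds.\tag{4.9}$$
In the other direction, $K$ is not $r$-flat if $K\cap\Gamma_r$ contains intervals $I,I^*$ with
$$\inf_I\sqrt\lambda-\sup_{I^*}\sqrt\lambda>r\Big(\int_IR\Big)^{-1/2}+r\Big(\int_{I^*}R\Big)^{-1/2}.\tag{4.10}$$
The rates in the following three cases are stated up to logarithms.

*Regular errors.* Suppose that the censored Fisher information $4\int R\{(\sqrt\lambda)'\}^2$ is finite. Suppose also that $\lambda'$ is continuous and nonzero on some interval where $R>0$. By (4.10), there are of order $r^{-2/3}$ disjoint nonflat intervals of length $Cr^{2/3}$. With (4.9), $J(r)\asymp r^{-2}$, and the rate is $n^{-1/2}$.

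*A finite endpoint.* Suppose that $S(s)=(M-s)^p$ and $\Pi(s)\asymp(M-s)^q$ just below $M$, where $p>0$, $q\ge0$ and $p+q<2$. Let the information away from $M$ be finite. The interval $(M-4w,M-w)$ is not flat when $w^{p+q}=Cr^2$, and (4.9) gives a matching bound. Thus $J(r)\asymp r^{-4/(p+q)}$, and the rate is $n^{-1/(p+q)}$. The endpoint condition (5.4) of [17] corresponds to $p=1$ and $q=0$, where the rate is $n^{-1}$.

*Rough errors.* Suppose that $R(1)>0$, and that $\lambda$ is positive and Hölder of order $\gamma\in(0,1)$ on a neighbourhood of $[0,1]$. Let its oscillation on every $K\subset[0,1]$ be of exact order $|K|^\gamma$, as for a Weierstrass function, and let the information elsewhere be finite. Subintervals of $[0,1]$ then cease to be flat at a length of order $w=r^{2/(2\gamma+1)}$. Hence $J(r)\asymp w^{-3}$, and the rate is $n^{-3/(4\gamma+2)}$. A rougher error density thus permits faster estimation.

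## 5. APPLICATIONS TO LOG-CONCAVE AND RELATED ERROR DENSITIES

We return to arbitrary $Q$ and arbitrary regression functions. Suppose that $F$ has a density $f$ such that, for all real $v$ and all $\theta>0$,
$$\{s:f(s+v)>\theta f(s)\}\text{ is a union of at most }k\text{ intervals, up to a null set}.\tag{5.1}$$
Log-concave densities satisfy (5.1) with $k=1$. Student, gamma and piecewise polynomial densities satisfy it with finite $k$.

**THEOREM 5.** *Under (5.1), every $\nu\in\mathcal B_r(\mu,F)$ with $0<r\le1/2$ satisfies*
$$\inf_Gh^2(P_{\mu,F},P_{\nu,G})\le Ck\,r^2\log^2(1/r).$$

**Proof.** Let $F^u$ be the law of $e-u$. For two laws $F_1,F_2$, let $\sigma_c(F_1,F_2)$ be the supremum of $\Delta(F_1(I),F_2(I))$ over intervals $I\subset(-\infty,c]$ and half-lines $(s,\infty)$ with $s\le c$. This pseudometric is nondecreasing in $c$, and $\sigma_c\le\sqrt2\,h_c$.

We first need a converse for translates of $F$. It is a form of the reverse data processing inequality of [21], used in the same way in [10]. Let $p,p^*$ be the densities of $F^u,F^{u^*}$, and let $A_v=\{s\le c:\sqrt{p^*}<(1-v)\sqrt p\}$. By (5.1) and (2.1), $v^2F^u(A_v)\le k\sigma_c^2(F^u,F^{u^*})$. Moreover,
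$$\int_{-\infty}^c(\sqrt p-\sqrt{p^*})_+^2=\int_0^12vF^u(A_v)\,dv.$$
Split the last integral at $r$. Adding the symmetric term and the censoring atom gives
$$h_c^2(F^u,F^{u^*})\le r^2+Ck\log(1/r)\,\sigma_c^2(F^u,F^{u^*}).\tag{5.2}$$

Take $\tilde F,G$ from (1.3). To each design point $(x,t)$ attach
$$u=\nu(x)-\mu(x),\qquad c=t-\nu(x),\qquad\zeta=h_c(\tilde F^u,G)+\sigma_c(F^u,\tilde F^u).$$
By (1.2), and by (2.2) with the weight $1/\Pi$,
$$\sigma_c^2(F^u,\tilde F^u)\le1\wedge\{r^2/\Pi(t-\mu(x))\}.$$
Since $Q\{\Pi(t-\mu(x))\le v\}\le v$, we get $E\zeta^2\le Cr^2\log(1/r)$.

Put $\xi^2=r^2+Ck\zeta^2\log(1/r)$, so that $E\xi^2\le Ckr^2\log^2(1/r)$. For two design points with $c\le c^*$, the triangle inequality through $G$ gives $\sigma_c(F^u,F^{u^*})\le\sqrt2(\zeta+\zeta^*)$. By (5.2),
$$h_c(F^u,F^{u^*})\le\xi+\xi^*.\tag{5.3}$$

It remains to assemble one law from these translates. Order the design points by $c$, breaking ties with an independent uniform variable. Divide them into successive groups $\mathcal G_1,\mathcal G_2,\dots$ of probabilities $2^{-1},2^{-2},\dots$. Choose $m$ with $2^{-m}\le r^2$. For $j\le m$, choose a point $(u_j,c_j,\xi_j)$ of $\mathcal G_{j+1}$ at which $\xi^2$ is at most its group mean. Then $\sum2^{-j}\xi_j^2\le2E\xi^2$.

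Let $G_1=F^{u_1}$. Let $G_j$ agree with $G_{j-1}$ up to $c_{j-1}$, and have the conditional law of $F^{u_j}$ beyond that point. If $F^{u_j}$ has no mass there, put $G_j=G_{j-1}$. In either case $\eta_j=h_{c_j}(G_j,F^{u_j})$ satisfies
$$\eta_j=h_{c_{j-1}}(G_{j-1},F^{u_j})\le\eta_{j-1}+\xi_{j-1}+\xi_j,$$
by (5.3). Hence
$$\eta_j^2\le4\Big(\sum_{i\le j}\xi_i\Big)^2\le C\sum_{i\le j}2^{(j-i)/2}\xi_i^2,$$
and so $\sum2^{-j}\eta_j^2\le CE\xi^2$.

A point of $\mathcal G_j$ with $j\le m$ has $c\le c_j$, and therefore $h_c(F^u,G_m)\le\xi+\xi_j+\eta_j$. Squaring and averaging gives $h^2(P_{\mu,F},P_{\nu,G_m})\le CE\xi^2+2^{-m}$. ∎

Theorems 2 and 5 show that, for every log-concave error density satisfying (3.1) and every censoring law, an accepted slope satisfies
$$\inf_Gh^2(P_{\beta,F},P_{\hat\beta,G})\le C\,\frac{(d+\log n)\log B\,\log^2n}{n}\tag{5.4}$$
with probability at least $1-C/n$. Conversely, by the proof of Theorem 3, no confidence set valid for all error laws can reliably exclude a slope for which the left side is below $1/(16n)$.

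No estimator satisfies a bound like (5.4) for all $F$, so the benchmark (1.3) cannot in general be replaced by the two-point bound at $F$. To see this, take $x$ uniform on $\{0,1\}$, with no censoring. Divide $[0,1]$ into $n^3$ cells, choose one half of each at random, and let $F$ be uniform on the chosen halves. A similar construction appears in [10]. These laws satisfy (3.1) with $B=2n^2$.

The affinity between $F$ and its translate by $v$ is linear in $v$ between multiples of $n^{-3}/2$. For $|v|\ge n^{-3}$ its mean is at most $1/2$, and each random choice changes it by $O(n^{-3})$. By the bounded differences inequality, with probability tending to one it is at most $3/4$ for all such $v$. On that event, the left side of (5.4) is at least $1/16$ unless $|\hat\beta-\beta|<n^{-3}$.

On the other hand, two errors share a cell with probability $O(1/n)$. Averaged over $F$, the sample is thus within $O(1/n)$ in total variation of one with uniform errors on $[0,1]$. For uniform errors, the slopes $0$ and $n^{-2}$ give samples within $O(1/n)$ of each other. Hence for every estimator there are such an $F$ and a slope at which the left side of (5.4) is at least $1/16$ with probability at least $1/2-o(1)$.
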